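# A Short Proof of Optimal Uniform Convergence in Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Bai and Wang showed that $\widetilde O(H^3/d_m\epsilon^2)$ logged episodes let the plug-in estimator evaluate, simultaneously and to accuracy $\epsilon$, all policies within $\sqrt H/S$ of the empirical optimum. Here $H$ is the horizon, $S$ is the number of states and $d_m$ is the smallest state-action probability under the logging policy. We give a short proof of this theorem that uses no variances. A one-step inequality for exponential moments multiplies along a trajectory, and Hoeffding's lemma for the total return then gives the optimal power of $H$. The proof covers random rewards and stochastic policies, discards no data and needs no lower bound on the sample size. Changing one list of test functions also gives their bounds for the global policy classes.

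## 1 Introduction

In *offline policy evaluation* (OPE), episodes recorded under a logging policy are used to estimate the value of a different policy. If that policy was chosen by looking at the same episodes, a guarantee for a fixed policy does not apply. *Uniform OPE* asks for one guarantee covering a whole class.

Yin, Bai and Wang (2021), abbreviated YBW, studied this problem for tabular, finite-horizon Markov decision processes (MDPs) with time-dependent transitions. Their main result, Theorem 3.7, concerns the class $\Pi_1$ of policies whose empirical values are within $\epsilon_{\rm opt}\le\sqrt H/S$ of the empirical optimum. It states that, with $A$ actions and $n\gtrsim H^2\log(HSA/\delta)/d_m$ episodes,

$$
\sup_{\pi\in\Pi_1}\|\widehat Q_1^\pi-Q_1^\pi\|_\infty\lesssim\sqrt{\frac{H^3\log(HSA/\delta)}{nd_m}}
$$

with probability $1-\delta$. It follows that planning in the empirical MDP learns at the minimax rate, up to a logarithm.

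**The motivation.** Adding up $H$ worst-case one-step errors gives $H^4$ under the square root. The usual route to $H^3$ applies Bernstein's inequality, exchanges the variances of empirical values for those of true values, and sums them by the law of total variance. The exchange puts the unknown error back on the right-hand side, so a recursion must then be solved. We show that all of these steps can be dropped.

**Our contribution.**

- We prove YBW's theorem for every $n$, with an explicit constant (Theorem 3.3). Apart from the inequalities of Markov and Jensen, we use only Hoeffding's lemma and the binomial Chernoff bound.
- We analyze the estimator built from all the data. A short application of Bayes' rule handles the dependence between time steps (Lemma B.1).
- The same proof gives YBW's other two uniform upper bounds and their offline learning theorem (Theorems 3.4 and 4.1).

**Related work.**

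**1. Variance-based analyses.** The route described above goes back to Azar, Munos and Kappen (2013). Agarwal, Kakade and Yang (2020) developed it for plug-in planning. YBW follow it, as do Yin and Wang (2021), who treat time-homogeneous transitions with radius $\sqrt{H/S}$. With a generative model, Li, Wei, Chi and Chen (2024) obtain the finite-horizon learning rate over the full range of accuracies. Zurek and Chen (2026) simplify the error decomposition for discounted MDPs with a generative model. Their argument still starts from two Bernstein-type inequalities, and its optimization tolerance shrinks as $1/n$. From YBW we keep the idea of applying concentration at the empirical optimal value function, which is computed from later time steps only.

**2. Elementary analyses and dependent data.** The closest variance-free proof we know is that of Kalyanakrishnan, Shah and Guguloth (2025), who also apply a Hoeffding bound to whole returns. They assume a generative model and take a union bound over policies, which costs a factor of $S$. For trajectory data, Li, Shi, Chen, Chi and Wei (2024) obtain independence between time steps by splitting and subsampling, as do Ridel and Cohen (2026). This changes the estimator.

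**3. Sources of the tools.** Multiplicative Bellman recursions come from risk-sensitive control (Howard and Matheson, 1972; Fei et al., 2021). O'Donoghue (2021) uses a Bellman inequality for cumulant generating functions in Bayesian exploration. Comparing an empirical mean with a logarithmic moment generating function is standard in statistical learning (Zhang, 2006). Writing a point of an $\ell_1$ ball as the mean of a random vertex is Maurey's device (Pisier, 1981). We are not aware of an earlier proof of the $H^3$ rate that combines these tools.

## 2 Problem setup and method

The MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $d_1$. Taking action $a$ in state $s$ at time $t$ produces a reward and a next state $(r,s')$ with joint law $P_{t,s,a}$. We write $P_{t,s,a}[f]$ for the mean of $f(r,s')$. The state $s_{H+1}$ affects no value, so we take it to be a fixed terminal state.

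Policies are Markov and may be stochastic and time-dependent. Their values satisfy $V^\pi_{H+1}=0$ and

$$
Q^\pi_t(s,a)=P_{t,s,a}\big[r+V^\pi_{t+1}(s')\big],\qquad V_t^\pi(s)=\sum_a\pi_t(a|s)Q^\pi_t(s,a). \tag{1}
$$

Put $v^\pi=\sum_sd_1(s)V_1^\pi(s)$. The data are $n$ independent episodes $(s^i_t,a^i_t,r^i_t,s^i_{t+1})_{t\le H}$ of a logging policy $\mu$, whose marginals at time $t$ are $d_t^\mu(s)$ and $d_t^\mu(s,a)$.

### 2.1 Assumptions

A state is *accessible* at time $t$ if some policy reaches it at that time with positive probability. As in YBW, inaccessible states are left out, in particular from all norms. A *cell* is a triple $z=(t,s,a)$ with $t\le H$ and $s$ accessible at time $t$.

**Assumption 2.1 (Bounded rewards).** All rewards lie in $[0,1]$.

**Assumption 2.2 (Coverage).** Every cell $z=(t,s,a)$ has $d_z:=d^\mu_t(s,a)\ge d_m>0$.

This is YBW's exploration requirement in the form their proofs use. It has to include all actions, since an action that is never logged cannot be evaluated.

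### 2.2 Method: the plug-in estimator

Let $n_z$ be the number of episodes that visit the cell $z=(t,s,a)$. Let $\widehat P_z[f]$ be the average of $f(r_t^i,s_{t+1}^i)$ over these episodes, or $0$ if $n_z=0$. Define $\widehat Q^\pi,\widehat V^\pi$ by (1) with $\widehat P$ in place of $P$. Put $\widehat v^\pi=\sum_s\widehat d_1(s)\widehat V_1^\pi(s)$, where $\widehat d_1$ is the empirical initial distribution. YBW call this estimator OPEMA.

The empirical optimal policy $\widehat\pi^\star$ has values

$$
\widehat V^\star_{H+1}=0,\qquad \widehat V_t^\star(s)=\max_a\widehat P_{t,s,a}\big[r+\widehat V^\star_{t+1}(s')\big].
$$

All true and empirical values lie in $[0,H]$, and $\widehat V_t^\pi\le\widehat V^\star_t$ for every $\pi$.

Let $\mathcal G_t$ be the $\sigma$-field generated by the tails $(s_t^i,a_t^i,r_t^i,\dots,s^i_{H+1})$, $i\le n$. The recursions show that $\widehat V_t^\star$ is $\mathcal G_t$-measurable, and so is $\widehat V_t^\pi$ for any nonrandom $\pi$.

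### 2.3 Uniform convergence problems

The *global class* contains all policies. The *local class* depends on the data:

$$
\Pi_1=\big\{\pi:\ \|\widehat V^\pi_t-\widehat V_t^\star\|_\infty\le\epsilon_{\rm opt}\ \text{ for }t=1,\dots,H\big\}.
$$

## 3 Main results for uniform OPE

Throughout, Assumptions 2.1 and 2.2 hold, $n\ge1$ and $0<\delta<1$. Our bounds are expressed through

$$
\mathcal E(K):=\sqrt{\frac{12H^3\log(4KHSA/\delta)}{nd_m}}.
$$

Complete proofs are in the appendix. They rest on the following deterministic statement.

**Lemma 3.1 (Exponential simulation lemma).** *Fix the data, a policy $\pi$ and real numbers $\lambda,b$. Suppose that every cell satisfies*

$$
e^{\lambda\widehat Q_t^\pi(s,a)}\le e^{b}\,P_{t,s,a}\Big[e^{\lambda(r+\widehat V^\pi_{t+1}(s'))}\Big]. \tag{2}
$$

*Then $\lambda(\widehat Q_1^\pi-Q_1^\pi)\le Hb+\lambda^2H^2/8$ in every coordinate.*

**Remark 3.2.** Both signs of $\lambda$ are allowed, so the lemma controls errors in both directions. It applies to data-dependent policies because it holds for each realization of the data.

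### 3.1 Uniform OPE for the local policy class

**Theorem 3.3.** *Let $\epsilon_{\rm opt}\le\sqrt H/S$. With probability at least $1-\delta$,*

$$
\sup_{\pi\in\Pi_1}\|\widehat Q_1^\pi-Q_1^\pi\|_\infty\le\mathcal E(S+1).
$$

Outside the degenerate case $H=S=A=1$, $\delta>1/2$, we have $HSA/\delta\ge2$. Then $4(S+1)HSA/\delta\le(HSA/\delta)^5$, and so

$$
\mathcal E(S+1)\le8\sqrt{\frac{H^3\log(HSA/\delta)}{nd_m}}.
$$

This is YBW's Theorem 3.7, with the same class, norm and rate, and without its condition on $n$.

### 3.2 Uniform OPE for the global policy class

**Theorem 3.4.** *With probability at least $1-\delta$, all policies $\pi$ satisfy*

$$
\|\widehat Q_1^\pi-Q_1^\pi\|_\infty\le\mathcal E\big((2H)^S\big)\qquad\text{and}\qquad|\widehat v^\pi-v^\pi|\le2\,\mathcal E\big((2H)^S\big).
$$

The squared bound has order $H^3\big(S\log(2H)+\log(4HSA/\delta)\big)/nd_m$. It implies YBW's Theorem 3.5 for deterministic policies. Since $\log(2H)\le H$, it also implies both parts of their Theorem 3.3 for stochastic policies, which carry a factor $H^4$. An analogous $H^3S$ dependence is known in reward-free exploration (Ménard et al., 2021).

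## 4 Main results for offline learning

Fix an optimal policy $\pi^\star$ of the true MDP.

**Theorem 4.1.** *Each of the following holds with probability at least $1-\delta$.*

1. *If $\epsilon_{\rm opt}\le\sqrt H/S$, every $\pi\in\Pi_1$ satisfies $v^{\pi^\star}-v^\pi\le2\,\mathcal E(S+2)+\epsilon_{\rm opt}$.*
2. *For any $\epsilon_{\rm opt}\ge0$, every $\pi$ with $\widehat v^{\widehat\pi^\star}-\widehat v^\pi\le\epsilon_{\rm opt}$ satisfies $v^{\pi^\star}-v^\pi\le4\,\mathcal E((2H)^S)+\epsilon_{\rm opt}$.*

The first statement gives the rate-optimal third part of YBW's Theorem 4.1, and the second gives its other two parts.

## 5 Proof overview

Suppose first that $\widehat P$ averages $N$ independent draws from $P$, and that $f$ is fixed. Then $\mathbb E\,e^{N\widehat P[f]}=(P[e^f])^N$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$
\widehat P[f]\le\log P[e^f]+L/N.
$$

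For $f=\lambda(r+\widehat V^\pi_{t+1}(s'))$ this would be (2) with $b=L/N$. Lemma 3.1 would then bound the error by

$$
\frac{HL}{N|\lambda|}+\frac{|\lambda|H^2}{8},
$$

whose minimum over $\lambda$ is $\sqrt{H^3L/2N}$. This is the desired rate.

Two things remain. First, $f$ depends on the later part of the same episodes. We condition on that part, which fixes $f$. The conditioning reweights each next state by the ratio of its observed to its expected count, and these ratios are close to one.

Second, (2) must hold for all of $\Pi_1$ at once. The hypothesis $S\epsilon_{\rm opt}\le\sqrt H$ places every $\widehat V_t^\pi$ in one simplex with $S+1$ vertices. We prove the inequality at the vertices and average.

## 6 Discussion

**What has been removed.** The table compares the proof with Appendices C and F of YBW.

| Task | YBW | This proof |
|---|---|---|
| One-step error | Bernstein's inequality on trimmed data | Markov's inequality on all the data |
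| Uniformity over $\Pi_1$ | A second concentration bound, for each transition probability | Averaging the same inequality |
| Empirical versus true variances | Perturbation of standard deviations | Not needed |
| Accumulation over time | Conditional law of total variance, Cauchy–Schwarz twice | Multiplication, then Hoeffding's lemma |
| Error on both sides of the bound | Induction requiring $nd_m\gtrsim H^2\log(HSA/\delta)$ | Does not arise |
| Random rewards | A separate lemma | No separate step |

**Trimmed and untrimmed data.** YBW's proof keeps the same number of samples in every cell and treats $\widehat P_{t,s,a}$ as independent of $\widehat V^\star_{t+1}$. That independence is not available for the untrimmed estimator, because the transitions at time $t$ influence the sample sizes at time $t+1$. Lemma B.1 accounts for this dependence. With independent samples, it could be replaced by the first paragraph of Section 5.

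**Scope.** We do not reprove YBW's lower bound or their $H^2$ rate for a single fixed policy. Neither is used here. Our conditioning does not directly apply to estimators that pool samples across time steps.

## 7 Conclusion

The optimal local uniform OPE bound follows from one exponential-moment inequality, checked at finitely many test functions and multiplied over the horizon. The policy class enters only through the number of test functions: $S+1$ for the local class and at most $(2H)^S$ for the global one.

# Appendix

## A Technical lemmas

**Lemma A.1 (Hoeffding's lemma; Hoeffding, 1963).** *If $X$ takes values in an interval of length $\ell$, then $\mathbb E e^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2\ell^2/8}$ for all real $\lambda$.*

**Lemma A.2 (Chernoff bound; Mitzenmacher and Upfal, 2005, Chapter 4).** *If $X\sim\mathrm{Binomial}(n,p)$ and $0<\eta<1$, then $\mathbb P(|X-np|>\eta np)\le2e^{-\eta^2np/3}$.*

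## B Some preparations

### B.1 Proof of Lemma 3.1

Keep the data fixed, and let $\mathbb E_\pi$ refer to a fresh episode of $\pi$ in the true MDP. Set $\widehat Q^\pi_{H+1}=0$. Jensen's inequality gives $e^{\lambda\widehat V^\pi_{t+1}(s')}\le\sum_{a'}\pi_{t+1}(a'|s')e^{\lambda\widehat Q^\pi_{t+1}(s',a')}$, so (2) implies

$$
e^{\lambda\widehat Q^\pi_t(s_t,a_t)}\le e^b\,\mathbb E_\pi\Big[e^{\lambda r_t}\,e^{\lambda\widehat Q_{t+1}^\pi(s_{t+1},a_{t+1})}\,\Big|\,s_t,a_t\Big].
$$

Apply this for $t=1,\dots,H$ in turn, using the Markov property:

$$
e^{\lambda\widehat Q_1^\pi(s,a)}\le e^{Hb}\,\mathbb E_\pi\Big[e^{\lambda(r_1+\dots+r_H)}\,\Big|\,s_1=s,a_1=a\Big]\le e^{Hb+\lambda Q_1^\pi(s,a)+\lambda^2H^2/8}.
$$

The last step is Lemma A.1 for the return, which lies in $[0,H]$ and has mean $Q_1^\pi(s,a)$. Take logarithms. ∎

### B.2 The one-step inequality

Let $L>0$ be such that $\eta:=\sqrt{3L/(nd_m)}\le1/2$. Let $E$ be the event that $|n_z-nd_z|\le\eta\,nd_z$ for every cell $z$. By Lemma A.2,

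$$
\mathbb P(E^c)\le2HSA\,e^{-L}. \tag{3}
$$

**Lemma B.1.** *Fix a cell $z=(t,s,a)$. Let $f(r,s')$ be a bounded function that depends on the data only through $\mathcal G_{t+1}$. Then*

$$
\mathbb P\Big(E\ \text{ and }\ \widehat P_z[f]>\log P_z[e^f]+4\eta^2\Big)\le e^{-L}.
$$

*Proof.* Condition on $\mathcal G_{t+1}$, which fixes $f$, and subtract a constant from $f$ so that $P_z[e^f]=1$. Put

$$
g=e^{f/2}-1,\qquad Y_i=\mathbf 1\{(s_t^i,a_t^i)=(s,a)\}\,g(r_t^i,s_{t+1}^i),\qquad w(x)=\frac{\#\{i:s^i_{t+1}=x\}}{n\,d^\mu_{t+1}(x)}.
$$

The episodes remain independent under the conditioning. By the Markov property and Bayes' rule, an episode with $s_{t+1}^i=x$ has

$$
\mathbb E[Y_i\mid\mathcal G_{t+1}]=\frac{d_z\,P_z[g\,\mathbf 1\{s'=x\}]}{d^\mu_{t+1}(x)}.
$$

These conditional means sum to $nd_zP_z[wg]$, where $w$ stands for $w(s')$. Since $e^{n_z\widehat P_z[f]/2}=\prod_i(1+Y_i)$ and $1+y\le e^y$,

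$$
\mathbb E\Big[e^{n_z\widehat P_z[f]/2}\,\Big|\,\mathcal G_{t+1}\Big]\le e^{nd_zP_z[wg]}\le e^{nd_zP_z[(w-1)^2]/2}.
$$

The second inequality uses $P_z[e^f]=1$ and

$$
2wg=2(w-1)g+2g\le(w-1)^2+g^2+2g=(w-1)^2+e^f-1 .
$$

By Markov's inequality, outside an event of probability at most $e^{-L}$,

$$
n_z\widehat P_z[f]\le2L+nd_zP_z[(w-1)^2].
$$

On $E$ we have $n_z\ge nd_z/2$. We also have $|w-1|\le\eta$, by summing the counts at time $t+1$ over actions (for $t=H$, $w=1$). So on $E$ the last display gives $\widehat P_z[f]\le4L/(nd_m)+2\eta^2\le4\eta^2$. ∎

## C Proof of uniform convergence for the local class: Theorem 3.3

Put $K=S+1$, $L=\log(4KHSA/\delta)$ and $\eta=\sqrt{3L/(nd_m)}$, so that $\mathcal E(K)=2H^{3/2}\eta$. If $\eta>1/2$, then $\mathcal E(K)>H$ and there is nothing to prove. Assume $\eta\le1/2$.

**Step 1: test functions.** We construct lists $\mathcal U_2,\dots,\mathcal U_{H+1}$ of bounded functions of the state with two properties.

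- **(a)** $\mathcal U_t$ has at most $K$ entries, and each is $\mathcal G_t$-measurable.
- **(b)** For each realization of the data and each $\pi$ in the class, $\widehat V_t^\pi$ is the mean of a random entry $U$ of $\mathcal U_t$ such that each coordinate $U(s)$ ranges over an interval of length at most $\sqrt H$.

Take $\mathcal U_{H+1}=\{0\}$. For $t\le H$, list $\widehat V_t^\star$ and the functions $\widehat V_t^\star-\sqrt H\,\mathbf 1_x$, where $\mathbf 1_x$ is the indicator of a state $x$. Then (a) holds.

For (b), choose the entry indexed by $x$ with probability $\big(\widehat V_t^\star(x)-\widehat V_t^\pi(x)\big)/\sqrt H$. These numbers are nonnegative, and their sum is at most $S\epsilon_{\rm opt}/\sqrt H\le1$. Choose $\widehat V_t^\star$ with the remaining probability. The mean of $U$ is $\widehat V_t^\pi$, and $U(s)$ equals $\widehat V_t^\star(s)$ or $\widehat V_t^\star(s)-\sqrt H$.

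**Step 2: union bound.** Apply Lemma B.1 to $f=\lambda(r+u(s'))$ for every cell $z=(t,s,a)$, every entry $u$ of $\mathcal U_{t+1}$ and both values $\lambda=\pm4\eta/\sqrt H$. By (a) and (3), with probability at least $1-(2+2K)HSAe^{-L}\ge1-\delta$, the event $E$ occurs and all these choices satisfy

$$
e^{\lambda\widehat P_z[r+u(s')]}\le e^{4\eta^2}P_z\big[e^{\lambda(r+u(s'))}\big]. \tag{4}
$$

**Step 3: averaging.** Fix such data, a policy $\pi$ in the class and a cell $z=(t,s,a)$. Let $U$ be given by (b) at time $t+1$. Jensen's inequality, then (4), then Lemma A.1 for $U(s')$ give

$$
\begin{aligned}
e^{\lambda\widehat Q^\pi_t(s,a)}
&\le\mathbb E_U\,e^{\lambda\widehat P_z[r+U(s')]}\\
&\le e^{4\eta^2}P_z\big[\mathbb E_U\,e^{\lambda(r+U(s'))}\big]\\
&\le e^{4\eta^2+\lambda^2H/8}\,P_z\big[e^{\lambda(r+\widehat V^\pi_{t+1}(s'))}\big].
\end{aligned}
$$

Since $\lambda^2H/8=2\eta^2$, this is (2) with $b=6\eta^2$. Lemma 3.1, used with both signs of $\lambda$, yields

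$$
\|\widehat Q_1^\pi-Q_1^\pi\|_\infty\le\frac{6H\eta^2+2H\eta^2}{4\eta/\sqrt H}=2H^{3/2}\eta=\mathcal E(K).\qquad∎
$$

## D Proof of uniform convergence for the global class: Theorem 3.4

Appendix C uses the policy class and the value of $K$ only through (a) and (b). It therefore suffices to supply new lists.

Let $\mathcal U_t$ consist of all functions with values in $\{0,\sqrt H,2\sqrt H,\dots,\lceil\sqrt H\rceil\sqrt H\}$. This list is nonrandom and has at most $K=(2H)^S$ entries, which gives (a). For (b), round each $\widehat V_t^\pi(s)\in[0,H]$ at random to one of its two neighboring grid points, preserving the mean. This proves the bound on $\widehat Q_1^\pi$.

The bound on $\widehat v^\pi$ is trivial if $\eta>1/2$. Otherwise the event of Step 2 is contained in $E$, on which $\|\widehat d_1-d_1\|_1\le\eta$. Hence

$$
|\widehat v^\pi-v^\pi|\le\|\widehat V_1^\pi-V_1^\pi\|_\infty+H\|\widehat d_1-d_1\|_1\le\mathcal E(K)+H\eta\le2\,\mathcal E(K).\qquad∎
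$$

## E Proof of Theorem 4.1

For part 1, add $\widehat V_t^{\pi^\star}$ to the list $\mathcal U_t$ of Appendix C. Since $\pi^\star$ is nonrandom, (a) and (b) hold for the class $\Pi_1\cup\{\pi^\star\}$ with $K=S+2$. Write $\mathcal E=\mathcal E(S+2)$. With probability at least $1-\delta$, every $\pi\in\Pi_1$ satisfies, in each coordinate,

$$
V_1^{\pi^\star}\le\widehat V_1^{\pi^\star}+\mathcal E\le\widehat V_1^\star+\mathcal E\le\widehat V_1^\pi+\epsilon_{\rm opt}+\mathcal E\le V_1^\pi+\epsilon_{\rm opt}+2\mathcal E .
$$

Averaging over $d_1$ gives the claim.

For part 2, we have $\widehat v^{\pi^\star}\le\widehat v^{\widehat\pi^\star}\le\widehat v^\pi+\epsilon_{\rm opt}$. Apply Theorem 3.4 to $\pi^\star$ and to $\pi$. ∎
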